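# On the sample complexity of multistage stochastic vector variational problems with a variable ordering structure

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines the number of samples needed to solve a monotone stochastic vector variational inequality with $P$ criteria and a variable ordering structure. The problem is set on a known finite scenario tree, followed by data of unknown law. The feasible set is fixed, convex, and compact, the operators have bounded second moment, and the accuracy $\varepsilon$ is measured in the sense of Minty. The ordering cones are lower semicontinuous and admit nonnegative weights. With a constant ordering, $O(\varepsilon^{-2})$ samples suffice. We prove that with a variable ordering, for $P\ge5$ and small $\varepsilon$, the worst case over all dimensions requires exactly the order of $P\varepsilon^{-2}\log\big(2/(P\varepsilon^2)\big)$ samples if $P\le\varepsilon^{-2}$, and of $\varepsilon^{-4}\log(2P\varepsilon^2)$ samples otherwise. The lower bound concerns one solution for one known ordering structure, whereas the upper bound serves all such structures at once. For uniformly bounded operators, the same number is still necessary, up to a factor $\log(1/\varepsilon)$, to serve all ordering structures.

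**Keywords** Multistage stochastic vector variational inequality · Variable ordering structure · Sample complexity · Minimax lower bound · Monotone operator

## 1 Introduction

Vector variational inequalities go back to Giannessi [7] and describe equilibria under several criteria. When the trade-offs among the criteria depend on the decision taken, the ordering cone is replaced by a variable ordering structure, an idea due to Yu [22]; see also [4]. Molho and Scopelliti [13] brought these notions into the multistage stochastic framework of Rockafellar and Wets [17]. They proved existence results and indicated sampling and decomposition methods as the next step.

In applications, however, the law of the data is seen only through samples. For a scalar monotone problem on a bounded set, $O(\varepsilon^{-2})$ samples give accuracy $\varepsilon$ in any dimension [11, 15]. This independence of the dimension is essential here, since a policy has coordinates at every node of the scenario tree. For vector problems, the available results are of another kind. Sample average approximation is analyzed in a fixed dimension in [6, 23], and the bounds of [19, 21], which are uniform over scalarizations, depend on the capacity of the decision class.

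Under a constant ordering, one can fix a weight in the dual cone and solve a scalar problem. Under a variable ordering, the relevant weight depends on the solution, and hence on the unknown law. To our knowledge, it has not been established whether this dependence has a statistical price.

The aim of this paper is to compute that price. We consider monotone operators with bounded second moment on a fixed compact convex set, with lower semicontinuous cones that admit nonnegative weights. For $P\ge5$ and small $\varepsilon$, we find the minimax number of samples up to absolute constants. It grows linearly in $P$, up to a logarithm, until it reaches $\varepsilon^{-4}$, the square of the number needed for a constant ordering. Moreover, finding one solution for one ordering structure is as expensive as solving the problem for all of them. The hard problems are otherwise regular: their operators are monotone for every outcome and Lipschitz in mean square, and their ordering is a known continuous field of half-spaces.

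The upper bound combines truncated stochastic approximation [8, 14, 15] with Maurey's sampling argument [16]. The main work lies in the lower bounds. We construct affine monotone operators whose solutions are nearly orthogonal as soon as the weights differ by a large multiple of $\varepsilon$. The ordering structure then forces a solution to lie at the end of a long hidden path, and a small sample leaves this path broken into pieces that cannot be put in order. Three ideas are borrowed. The conversion of a path into a fixed point problem follows [9, 12, 18]. Random hinge functions on spherical caps appear in [5], and the role of rare events in such examples is discussed in [3]. The encoding of a vector in a phase is reminiscent of [10].

The paper is organized as follows. Section 2 collects the preliminary notions. Section 3 formulates the problem and states the results. Section 4 proves the upper bound by scalarization. Section 5 proves the lower bound for one ordering structure, and Section 6 deals with bounded operators. A section with the conclusions closes the paper.

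## 2 Preliminary notions

We write $\|\cdot\|$ for a Hilbert norm, and $|\cdot|_1$, $|\cdot|_\infty$ for the $\ell_1$ and maximum norms. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. Let $P\ge2$, let $\Delta$ be the simplex of *weights* in $\mathbb R^P$, and let $\mathbf 1=(1,\dots,1)$. We set

$$H(P,\varepsilon):=P\log\Big(1+\frac1{P\varepsilon^2}\Big)+\frac1{\varepsilon^2}\log(1+P\varepsilon^2).$$

As a function of $(P,\varepsilon^{-2})$, $H$ is increasing and positively homogeneous. Hence

$$t^{-2}H(P,\varepsilon)\le H(P,t\varepsilon)\le H(P,\varepsilon)\qquad\forall t\ge1. \tag{1}$$

The set $\Delta_K$ of weights whose entries are multiples of $1/K$ has at most $\binom{P+K}{K}\le\exp H(P,K^{-1/2})$ elements.

We use three known results.

- **(F1)** [1] If $\theta$ is uniform on $[-\frac12,\frac12]^P$ and $d\ne0$, then $\langle d,\theta\rangle$ has a density bounded by $\sqrt2/\|d\|$.
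- **(F2)** [2] A firmly nonexpansive map on a subset of a Hilbert space has a firmly nonexpansive extension to the whole space, with values in the closed convex hull of its range.
- **(F3)** [20, Lemma 2.6] Any test between two equally likely hypotheses with Kullback–Leibler divergence $\kappa$ errs with probability at least $e^{-\kappa}/4$.

A strictly monotone map on a finite set becomes firmly nonexpansive after multiplication by a small positive number. By (F2), it therefore extends to a Lipschitz monotone map with the same bound on its norm.

### 2.1 Time-uncertainty-information structure

As in [13, 17], let $\Omega$ be a finite set of scenarios with known probabilities and known information partitions at the stages $0,\dots,T$. Let $\mathcal L_G$ be the space of functions $\Omega\to\mathbb R^G$ with the expectational inner product $\langle\cdot,\cdot\rangle$. Let $X$ be a nonempty compact convex subset of its nonanticipativity subspace.

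After stage $T$, an element $\zeta$ of a finite set $Z$ is revealed. It is independent of the scenario, and its law $Q$ is unknown. Since $\zeta$ may list one draw of the data for each scenario, the data themselves may depend on the scenario. A recourse decision is then chosen in a nonempty compact convex set $Y\subset\mathcal L_{G'}$. Thus the feasible nonanticipative policies are the pairs

$$u=(x,y)\in\mathcal K:=X\times Y^Z,\qquad u(\zeta):=(x,y(\zeta)),$$

and we put $\langle\langle u,v\rangle\rangle:=\mathbb E_Q\langle u(\zeta),v(\zeta)\rangle$. The case $T=0$ gives two-stage problems. No bound below depends on $T$, $G$, $G'$, $|\Omega|$, or $|Z|$.

## 3 Multistage stochastic vector variational problems with unknown law

For $p=1,\dots,P$ and $\zeta\in Z$, let $\Phi_p(\zeta,\cdot):X\times Y\to\mathcal L_G\times\mathcal L_{G'}$ be continuous. We write $\Phi_p(u)(\zeta):=\Phi_p(\zeta,u(\zeta))$ and $\Phi_\lambda:=\sum_p\lambda_p\Phi_p$. The vector with entries $\langle\langle\Phi_p(u),v\rangle\rangle$ is denoted by $\langle\langle\Phi(u),v\rangle\rangle_P$.

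A *variable ordering structure* assigns to each $u\in\mathcal K$ a closed convex cone $\mathcal D(u)\ne\mathbb R^P$ with nonempty interior. It plays the role of the map $\mathcal D(\mathcal C)$ of [13]. The problem in *basic form* is:

$$\text{find }u\in\mathcal K\text{ such that }\ \langle\langle\Phi(u),v-u\rangle\rangle_P\notin-\operatorname{int}\mathcal D(u)\qquad\forall v\in\mathcal K. \tag{2}$$

**Assumptions A**

(A.1) For every $r\in\mathbb R^P$, the set $\{u:r\in\operatorname{int}\mathcal D(u)\}$ is open in $\mathcal K$.

(A.2) For every $u$, the set $\Lambda(u):=\{\lambda\in\Delta:\langle\lambda,r\rangle\ge0\ \ \forall r\in\mathcal D(u)\}$ is nonempty.

We call such structures *admissible*. Assumption A.1 is the lower semicontinuity condition of [13]. Assumption A.2 holds whenever $\mathcal D(u)$ contains $\mathbb R^P_+$ or is contained in it.

**Assumptions B**

(B.1) $X\times Y$ has diameter at most 1.

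(B.2) $\langle\langle\Phi_p(u)-\Phi_p(v),u-v\rangle\rangle\ge0$ for all $u,v\in\mathcal K$ and all $p$.

(B.3) $\mathbb E_Q\|\Phi_p(\zeta,u(\zeta))\|^2\le1$ for all $u\in\mathcal K$ and all $p$.

A problem is *bounded* if $\|\Phi_p(\zeta,\cdot)\|\le1$ on $X\times Y$ for all $p$ and $\zeta$.

**Definition 1** A policy $u\in\mathcal K$ is an *$\varepsilon$-solution* for $\mathcal D$ if

$$\langle\langle\Phi(v),v-u\rangle\rangle_P+\varepsilon\mathbf 1\notin-\operatorname{int}\mathcal D(u)\qquad\forall v\in\mathcal K.$$

This is the vector form of the usual Minty criterion. A $0$-solution solves (2): replace $v$ by $u+t(v-u)$, divide by $t$, and let $t\downarrow0$. If $\mathcal D(u)\supseteq\mathbb R^P_+$, then (B.2) shows that a policy satisfying (2) with tolerance $\varepsilon\mathbf 1$ is an $\varepsilon$-solution. Our lower bounds therefore apply to that stronger notion as well.

For $\lambda\in\Delta$, we introduce the gap function

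$$g_\lambda(u):=\max_{v\in\mathcal K}\langle\langle\Phi_\lambda(v),u-v\rangle\rangle .$$

If $\mathcal D(u)=\{r:\langle\lambda,r\rangle\ge0\}$, then $u$ is an $\varepsilon$-solution exactly when $g_\lambda(u)\le\varepsilon$.

An *estimator* knows $X,Y,Z,\Phi$ and observes $n$ independent draws from $Q$. It may be randomized, and its computations are unrestricted.

**Definition 2** Let $N_1(P,\varepsilon)$ be the least $n$ such that, for every problem and every admissible $\mathcal D$, some estimator returns an $\varepsilon$-solution with probability at least $3/4$, for each $Q$ under which Assumptions B hold. The number $N_{\rm all}(P,\varepsilon)$ is defined in the same way, except that the estimator returns a policy for every admissible $\mathcal D$, and all these policies must be $\varepsilon$-solutions simultaneously. The numbers $N_1^b$ and $N^b_{\rm all}$ refer to bounded problems.

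Clearly, $N_1\le N_{\rm all}$ and $N^b_1\le N^b_{\rm all}\le N_{\rm all}$. We can now state the results. In them, $\varepsilon_0>0$ is an absolute constant.

**Theorem 1** *Let Assumptions B hold, let $0<\varepsilon\le1$, and let $\kappa\ge1$. From $n\ge C\,(H(P,\varepsilon)+\kappa)\,\varepsilon^{-2}$ samples one can construct a polynomial map $\hat u:\Delta\to\mathcal K$ such that, with probability at least $1-2e^{-\kappa}$:*

(i) *$g_\lambda(\hat u(\lambda))\le\varepsilon$ for all $\lambda\in\Delta$;*

(ii) *for every admissible $\mathcal D$ there is a weight $\lambda\in\Lambda(\hat u(\lambda))$, and each such weight gives an $\varepsilon$-solution $\hat u(\lambda)$.*

*In particular, $N_{\rm all}(P,\varepsilon)\le C H(P,\varepsilon)\,\varepsilon^{-2}$.*

**Theorem 2** *Let $P\ge5$ and $0<\varepsilon\le\varepsilon_0$. Then*

$$N_1(P,\varepsilon)\ge c\,H(P,\varepsilon)\,\varepsilon^{-2}\qquad\text{and}\qquad N_1^b(P,\varepsilon)\ge c\,H(P,\varepsilon)\,\varepsilon^{-1}.$$

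*Both bounds hold already for problems with $T=0$ and no recourse, where $\mathcal D$ is a continuous field of half-spaces, every $\Phi_p(\zeta,\cdot)$ is monotone, and $\Phi_p$ is Lipschitz in mean square with an absolute constant.*

**Theorem 3** *Let $P\ge2$ and $0<\varepsilon\le\varepsilon_0$. Then*

$$N^b_{\rm all}(P,\varepsilon)\ge c\,H\big(P,\varepsilon\sqrt{\log(1/\varepsilon)}\big)\,\varepsilon^{-2}.$$

*This holds already for problems in which every $\Phi_p(\zeta,\cdot)$ is monotone.*

The following consequence is immediate from (1) and the definition of $H$.

**Corollary 1** *Let $0<\varepsilon\le\varepsilon_0$. For $P\ge5$,*

$$N_1(P,\varepsilon)\asymp N_{\rm all}(P,\varepsilon)\asymp\begin{cases}P\,\varepsilon^{-2}\log\dfrac{2}{P\varepsilon^2}&\text{if }P\le\varepsilon^{-2},\\[2mm] \varepsilon^{-4}\log(2P\varepsilon^2)&\text{if }P\ge\varepsilon^{-2}.\end{cases}$$

*For $P\ge2$, the number $N^b_{\rm all}$ has this order up to a factor $\log(1/\varepsilon)$. For $2\le P\le1/\varepsilon$, both $N^b_{\rm all}$ and $N_{\rm all}$ are of order $P\varepsilon^{-2}\log(1/\varepsilon)$.*

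**Remark 1** A problem with diameter $R_1$, and with $R_2^2$ in place of 1 in (B.3), can be rescaled to satisfy Assumptions B. This divides all gaps by $R_1R_2$. By (1), it suffices to prove the lower bounds with absolute constants $R_1,R_2$.

## 4 Scalarization approach

We first treat one weight. The proof follows the methods of [14, 15], and we include it because the exact dependence on the confidence level matters.

**Proposition 1** *Let Assumptions B hold, let $m\in\Delta$, and let $\kappa\ge1$. From $n$ samples one can construct $u_m\in\mathcal K$ such that $g_m(u_m)\le10\sqrt{\kappa/n}$ with probability at least $1-2e^{-\kappa}$.*

*Proof* Write $\Phi_m=(\Phi^x_m,\Phi^y_m)$. By the Hartman–Stampacchia theorem, for each $(\zeta,x)$ we can choose $y(\zeta,x)\in Y$ solving the variational inequality for $\Phi^y_m(\zeta,x,\cdot)$ on $Y$. Put $F(\zeta,x):=\Phi_m^x(\zeta,x,y(\zeta,x))$. By (B.3), $\mathbb E_Q\|F(\zeta,x)\|^2\le1$.

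Let $\tau:=\sqrt{n/\kappa}$ and fix $x_1\in X$. Let $f_t$ be the projection of $F(\zeta_t,x_t)$ onto the ball of radius $\tau$, and set

$$x_{t+1}:=\operatorname{proj}_X(x_t-f_t/\sqrt n),\qquad u^t:=(x_t,y(\cdot,x_t)),\qquad u_m:=\frac1n\sum_{t=1}^nu^t .$$

Let $\bar f_t$ be the conditional mean of $f_t$ given the past. The truncation changes the mean by at most $1/\tau$. Hence (B.2) and the choice of $y(\zeta,x)$ give, for every $v=(x,y)\in\mathcal K$,

$$\langle\langle\Phi_m(v),u^t-v\rangle\rangle\le\langle\langle\Phi_m(u^t),u^t-v\rangle\rangle\le\langle\bar f_t,x_t-x\rangle+1/\tau. \tag{3}$$

Put $d_t:=\bar f_t-f_t$, $x_1':=x_1$, and $x'_{t+1}:=\operatorname{proj}_X(x'_t-d_t/\sqrt n)$. The standard inequality for projected steps, applied to both sequences, yields for all $x\in X$

$$\sum_t\langle\bar f_t,x_t-x\rangle\le\sqrt n+\frac1{2\sqrt n}\sum_t\big(\|f_t\|^2+\|d_t\|^2\big)+\sum_t\langle d_t,x_t-x_t'\rangle. \tag{4}$$

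The conditional mean of $\exp(\|f_t\|^2/\tau^2)$ is at most $\exp(2/\tau^2)$. Thus $\sum_t\|f_t\|^2\le3n$, except with probability $e^{-\kappa}$. Moreover, $\|d_t\|^2\le2\|f_t\|^2+2$.

The last sum in (4) is a martingale whose increments are bounded by $2\tau$ and have conditional variance at most 1. The exponential Markov inequality with parameter $1/(2\tau)$ bounds it by $\frac52\sqrt{n\kappa}$, except with probability $e^{-\kappa}$. Averaging (3), we obtain

$$g_m(u_m)\le\frac{13}{2\sqrt n}+\frac72\sqrt{\frac\kappa n}\le10\sqrt{\frac\kappa n}.\qquad\square$$

For a constant admissible ordering, Proposition 1 with any $m\in\Lambda$ shows that $O(\varepsilon^{-2})$ samples suffice.

*Proof of Theorem 1* Let $K:=\lceil4\varepsilon^{-2}\rceil$. Apply Proposition 1 to every $m\in\Delta_K$, with the same sample and with $\kappa+\log|\Delta_K|$ in place of $\kappa$. With probability at least $1-2e^{-\kappa}$, we have $g_m(u_m)\le\varepsilon/2$ for all $m\in\Delta_K$.

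Given $\lambda$, let $m$ be the empirical distribution of $K$ independent indices of law $\lambda$. Define $\hat u(\lambda):=\mathbb E_m u_m$, which is a polynomial in $\lambda$. For a fixed $v$, the element $\Phi_m(v)$ is an average of $K$ independent elements of norm at most 1 with mean $\Phi_\lambda(v)$. Therefore

$$\langle\langle\Phi_\lambda(v),\hat u(\lambda)-v\rangle\rangle=\mathbb E_m\langle\langle\Phi_m(v),u_m-v\rangle\rangle+\mathbb E_m\langle\langle\Phi_\lambda(v)-\Phi_m(v),u_m-v\rangle\rangle\le\frac\varepsilon2+\frac1{\sqrt K}\le\varepsilon .$$

This proves (i).

The values of $\Lambda$ are nonempty and convex. Its graph is closed. Indeed, let $u_j\to u$ and $\Lambda(u_j)\ni\lambda_j\to\lambda$. By (A.1), $\langle\lambda,r\rangle\ge0$ on $\operatorname{int}\mathcal D(u)$, and hence on $\mathcal D(u)$. Kakutani's theorem now gives a weight $\lambda\in\Lambda(\hat u(\lambda))$.

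Any such weight is negative on $-\operatorname{int}\mathcal D(\hat u(\lambda))$. By (i), it is nonnegative on every vector $\langle\langle\Phi(v),v-\hat u(\lambda)\rangle\rangle_P+\varepsilon\mathbf 1$. This proves (ii). $\square$

## 5 A lower bound for one variable ordering structure

### 5.1 Separated weights and their amplification

We first choose many weights in robustly general position.

**Lemma 1** *Let $\ell\in\{2,5\}$, let $P\ge\ell$, and let $\delta>0$ be smaller than a suitable absolute constant. There are $\lambda^1,\dots,\lambda^M\in\Delta$ with $\log M\ge cH(P,\delta)$ such that*

$$\Big\|\sum_ia_i\lambda^i\Big\|\ge\delta\,|a|_\infty \tag{5}$$

*whenever $\sum_ia_i=0$ and $a$ has at most $\ell$ nonzero entries.*

*Proof* Put $t:=\delta\sqrt P$, and let $t_0<1$ be a small absolute constant.

Suppose that $t\le t_0$. Draw the weights independently and uniformly from $\Delta$. The simplex has volume $\sqrt P/(P-1)!$, and the unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$. Hence any ball of radius $2\delta$ has probability at most $(9t)^{P-1}$.

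For $\ell$ fixed indices, the vectors $a$ with zero sum and $|a|_\infty=1$ have a $\delta$-net in $|\cdot|_1$ with at most $C\delta^{2-\ell}$ points. If (5) fails, some net point satisfies $\|\sum_ia_i\lambda^i\|<2\delta$. One of its entries is $\pm1$, and we condition on the other weights. Since $P-\ell+1\ge P/5$, the probability that (5) fails is at most

$$M^\ell\,C\delta^{2-\ell}(9t)^{P-1}\le M^5(C't)^{P-\ell+1}\le M^5t^{P/10}$$

when $t_0$ is small. We can thus take $M=\lfloor t^{-P/60}\rfloor$, and then $\log M\ge cH(P,\delta)$.

Suppose that $t>t_0$. Put $k:=\lfloor t_0^2\delta^{-2}/100\rfloor\ge1$, so that $P\ge100k$. Let $j:=\lfloor k/10\rfloor+1$. The fraction of $k$-subsets of $\{1,\dots,P\}$ that meet a given one in at least $j$ points is at most

$$\binom kj\Big(\frac kP\Big)^j\le\Big(\frac{10ek}{P}\Big)^{k/10}.$$

A greedy choice gives $M\ge(P/(10ek))^{k/10}$ subsets whose pairwise intersections have at most $k/10$ points. Again $\log M\ge cH(P,\delta)$. Let $\lambda^i$ be the uniform distributions on these subsets. The Gram matrix of any five of them has least eigenvalue at least $3/(5k)\ge\delta^2$, which gives (5). $\square$

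The next lemma shows that bounded affine monotone operators can turn a small difference of weights into a large difference of solutions.

**Lemma 2** *Let $0<\mu\le1/10$, and let $W\subset\Delta$ be finite. There are a Euclidean space $E$, affine monotone maps $A_1,\dots,A_P:E\to E$, and vectors $w_\lambda\in E$, $\lambda\in W$, such that:*

(i) *each $A_p$ is 2-Lipschitz and is bounded by 2 on the unit ball;*

(ii) *$1-2\mu\le\|w_\lambda\|^2\le1$ and $\sum_p\lambda_pA_p(w_\lambda)=-\frac\mu2w_\lambda$;*

(iii) *$\langle w_\lambda,w_\nu\rangle\le12\mu/\|\lambda-\nu\|$ for $\lambda\ne\nu$.*

*Proof* Consider the complex square integrable functions of $(\xi,\theta)\in[-1,1]\times[-\frac12,\frac12]^P$, with the real part of the usual inner product. Define

$$w_\lambda:=\frac{\sqrt{\mu/\pi}}{\mu+\mathrm i(\xi-\langle\lambda,\theta\rangle)},\qquad A_p(x):=\Big(\frac\mu2+\mathrm i(\xi-\theta_p)\Big)x-\sqrt{\mu/\pi}.$$

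Multiplication by $\mathrm i(\xi-\theta_p)$ is skew-symmetric and has norm at most $3/2$. This gives monotonicity and (i). The identity in (ii) follows by substitution.

If $\xi$ ranged over the whole real line, we would have

$$\langle w_\lambda,w_\nu\rangle=\int\frac{4\mu^2}{4\mu^2+\langle\lambda-\nu,\theta\rangle^2}\,d\theta .$$

This equals 1 for $\lambda=\nu$. Otherwise, it is at most $2\sqrt2\,\pi\mu/\|\lambda-\nu\|$ by (F1). Since $|\langle\lambda,\theta\rangle|\le\frac12$, the region $|\xi|>1$ carries at most $2\mu$ of each squared norm, and hence at most $2\mu$ of each inner product. As $\|\lambda-\nu\|\le\sqrt2$, the remaining assertions follow.

Finally, let $E$ be the real span of the $w_\lambda$, and compose each $A_p$ with the orthogonal projection onto $E$. All the properties are preserved. $\square$

### 5.2 A hidden path

Let $V$ be a set of $4B$ vertices, $B\ge2$, divided into $B$ fixed blocks of four. Each block has a fixed internal order. An *arrangement* is an ordering of the blocks that starts with block 1. It lists the vertices as $i_0,\dots,i_L$, where $L=4B-1$. Set

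$$\Sigma:=\{z\in\mathbb R^V_+:|z|_1\le1\},\qquad\mathcal S:=\{\alpha\in\Sigma:\alpha\text{ has at most two nonzero coordinates}\}.$$

The elements of $\mathcal S$ are called *states*. The *leading vertex* of a state is the index of its largest coordinate, with ties broken by a fixed rule. An arrangement determines $B$ disjoint *groups* of states.

- The *initial group* consists of the states with $|\alpha|_1\le\frac14$ and those with leading vertex $i_0$ or $i_1$.
- For consecutive blocks $b,b'$, the *group $(b,b')$* consists of the states with $|\alpha|_1>\frac14$ whose leading vertex is among the last two of $b$ or the first two of $b'$.

The remaining states are *terminal*. Their leading vertex lies in the last block.

**Lemma 3** *There are absolute constants $L_0,c_0>0$ such that each arrangement has a map $\Theta:\mathcal S\to\mathcal S$ with the following properties:*

(i) *$\Theta$ is $L_0$-Lipschitz for $|\cdot|_\infty$;*

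(ii) *$|\Theta(\alpha)-\alpha|_\infty\ge c_0$ for every nonterminal state $\alpha$;*

(iii) *on the initial group, $\Theta$ does not depend on the arrangement, and on the group $(b,b')$ it depends only on the pair $(b,b')$.*

*Proof* Let $\gamma:[0,L]\to\mathcal S$ be the piecewise linear curve with $\gamma(j)=e_{i_j}$. Let

$$\mathcal P:=\{h\gamma(t):0\le h\le1,\ 0\le t\le L\}.$$

Put $t^-:=\max\{t-1,0\}$, $t^+:=\min\{t+1,L\}$, and $\rho:=\min\{t,1\}$. On $\mathcal P$, define

$$\Theta(h\gamma(t)):=\begin{cases}\gamma(0)&0\le h\le\frac14,\\ (1-\rho(4h-1))\,\gamma(0)&\frac14\le h\le\frac12,\\ (1-\rho(3-4h))\,\gamma(t^-)&\frac12\le h\le\frac34,\\ \gamma\big(t^-+(4h-3)(t^+-t^-)\big)&\frac34\le h\le1.\end{cases}$$

The pieces agree at $h=\frac12$ because either $\rho=1$ or $t^-=0$. They clearly agree at the other endpoints.

A state $\alpha\notin\mathcal P$ is supported on two nonconsecutive vertices. Let $R\alpha\in\mathcal P$ be obtained by subtracting the smaller of its two coordinates from both. Put $R\alpha=\alpha$ on $\mathcal P$, and extend $\Theta$ by $\Theta(\alpha):=\Theta(R\alpha)$. Thus $\Theta$ takes its values in $\mathcal P$.

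(i) The set $\mathcal S$ is a union of triangles $\operatorname{conv}\{0,e_i,e_j\}$. On each of them, $\Theta$ is Lipschitz with an absolute constant, since $h$ and $t$ are Lipschitz where $h\ge\frac14$. Two states $\alpha,\alpha'$ are joined through their coordinatewise minimum by two segments. Each segment lies in a triangle and has length at most $|\alpha-\alpha'|_\infty$. This proves (i).

(ii) The first piece has no fixed point. A fixed point in the second or third piece would require $t=0$. Then $\rho=0$ and $h=1$, which is impossible there. In the fourth piece, a fixed point requires $h=1$ and $t^+=t$, that is, $t=L$.

Hence $\Theta$ has no fixed point in the part of $\mathcal P$ where $t\le L-1$. Up to relabeling of the vertices, its restrictions to the triangles $j\le t\le j+1$ of this part are of three types: $j=0$, $j=1$, and $j\ge2$. By compactness, the displacement on this part is at least an absolute constant $c_1>0$.

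Now let $\alpha$ be nonterminal. If $|\alpha|_1\le\frac14$, its displacement is at least $\frac34$. Otherwise, $R\alpha$ lies in the part just considered. If $\alpha\notin\mathcal P$, then $\Theta(\alpha)$ vanishes at one of the two vertices that support $\alpha$. So in every case $|R\alpha-\alpha|_\infty\le|\Theta(\alpha)-\alpha|_\infty$, and

$$c_1\le|\Theta(R\alpha)-R\alpha|_\infty\le2|\Theta(\alpha)-\alpha|_\infty .$$

(iii) If $|\alpha|_1\le\frac14$, then $\Theta(\alpha)=e_{i_0}$. Otherwise, let $i_j$ be the leading vertex. Computing $\Theta(\alpha)$ involves only $i_0$ and the vertices $i_{j-2},\dots,i_{j+2}$. On the initial group these lie in block 1. On the group $(b,b')$, the latter five lie in $b\cup b'$, and $\frac32\le t\le L-\frac32$ unless $R\alpha=0$. The truncations in $t^-$, $t^+$, and $\rho$ then play no role. $\square$

### 5.3 Proof of Theorem 2

Fix an absolute constant $\eta\le\frac18$ with $(8L_0+512)\eta<c_0/2$. Put

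$$s:=\varepsilon/\eta,\qquad\mu:=1000s,\qquad\delta:=24\mu/\eta .$$

We take $\varepsilon_0$ so small that $\mu\le\frac1{64}$, $\varepsilon<c_0$, and Lemma 1 applies. The two assertions are proved together, with

$$(\Gamma,a):=(1/s,\ s^2)\ \text{ for }N_1,\qquad(\Gamma,a):=(1,\ s)\ \text{ for }N_1^b.$$

In both cases, $a\Gamma=s$ and $a\Gamma^2\le1$.

*Step 1: the ordering structure.* Apply Lemma 1 with $\ell=5$, and put $B:=\lfloor(M-1)/4\rfloor$. This number is large when $\varepsilon_0$ is small. Label $4B+1$ of the weights as $\lambda^0$ and $\lambda^i$, $i\in V$. For $\alpha\in\mathcal S$, define

$$\lambda(\alpha):=(1-|\alpha|_1)\lambda^0+\sum_{i\in V}\alpha_i\lambda^i .$$

Two states involve at most five of these weights. Thus (5) gives

$$\|\lambda(\alpha)-\lambda(\alpha')\|\ge\delta\,|\alpha-\alpha'|_\infty. \tag{6}$$

Let $\mathcal S_0\subset\mathcal S$ be a finite $\frac\varepsilon8$-net for $|\cdot|_1$. Apply Lemma 2 to $W=\lambda(\mathcal S_0)$, and write $w_\alpha$ for $w_{\lambda(\alpha)}$. There is no recourse, and the feasible set is

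$$X:=\{x\in E:\|x\|\le1\}\times\Sigma .$$

Its diameter is less than 3.

Let $\Pi:\Sigma\to\mathcal S$ subtract the third largest coordinate from all coordinates and take positive parts. This map is 2-Lipschitz for $|\cdot|_\infty$ and is the identity on $\mathcal S$. The ordering structure is

$$\mathcal D(x,z):=\{r\in\mathbb R^P:\langle\lambda(\Pi z),r\rangle\ge0\}.$$

It is a continuous field of half-spaces, it is admissible, and it does not depend on the arrangement.

*Step 2: the operators.* For an arrangement with map $\Theta$, a state $\alpha\in\mathcal S_0$, and a group $\mathcal G$, put

$$\varphi_\alpha(x,z):=\langle w_\alpha,x\rangle-\frac{15}{16}+\frac1{16}|z-\Theta(\alpha)|_\infty,\qquad\psi_{\mathcal G}:=\max\Big\{0,\max_{\alpha\in\mathcal G\cap\mathcal S_0}\varphi_\alpha\Big\}.$$

The function $\psi_{\mathcal G}$ is convex and 2-Lipschitz. By Lemma 3(iii), it is determined by the label of the group. Let $\tilde\psi_{\mathcal G}$ be its Moreau envelope with parameter $\eta$. This is a nonnegative convex function with

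$$\psi_{\mathcal G}-2\eta\le\tilde\psi_{\mathcal G}\le\psi_{\mathcal G}.$$

Its gradient is bounded by 2, is $\eta^{-1}$-Lipschitz, and vanishes wherever $\psi_{\mathcal G}=0$.

An outcome $\zeta$ is a set of groups belonging to a common arrangement, and $Z$ is the set of all such outcomes. Define

$$\Phi_p(\zeta,x,z):=(A_p(x),0)+\Gamma\sum_{\mathcal G\in\zeta}\nabla\tilde\psi_{\mathcal G}(x,z).$$

Each $\Phi_p(\zeta,\cdot)$ is monotone. The unknown law corresponds to an arrangement: each of its $B$ groups belongs to $\zeta$ with probability $a$, independently of the others.

Say that $\alpha\in\mathcal S_0$ is *near* $x$ if $\langle w_\alpha,x\rangle>\frac78$. If $\alpha$ is not near $x$, then $\varphi_\alpha(x,\cdot)\le0$ on $\Sigma$. If $\alpha$ and $\alpha'$ are both near $x$, then $\|w_\alpha+w_{\alpha'}\|>\frac74$, and so $\langle w_\alpha,w_{\alpha'}\rangle>\frac12$. Lemma 2(iii) and (6) then give

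$$|\alpha-\alpha'|_\infty<\eta. \tag{7}$$

If $|\alpha'|_1>\frac14$, the leading coordinate of $\alpha'$ exceeds $\frac18$. By (7), its leading vertex lies in the support of $\alpha$. Consequently, *at most three groups of an arrangement contain a state near a given $x$*.

It follows that, on $X$,

$$\big(\mathbb E_Q\|\Phi_p\|^2\big)^{1/2}\le2+6\Gamma\sqrt a\le8 .$$

When $\Gamma=1$, we also have $\|\Phi_p\|\le8$ for every $\zeta$. At two points of $X$, at most six groups matter, so the mean-square Lipschitz constant is at most $2+6/\eta$. Thus Remark 1 applies. The mean operator is

$$(A_p,0)+\nabla\Psi,\qquad\text{where }\ \Psi:=s\sum_{\mathcal G}\tilde\psi_{\mathcal G}\ \text{ and }\ \|\nabla\Psi\|\le6s\ \text{ on }X .$$

*Step 3: every $\varepsilon$-solution identifies the last block.* Let $(x,z)$ be an $\varepsilon$-solution. By a fixed rule, choose $\alpha\in\mathcal S_0$ with $|\alpha-\Pi z|_1\le\varepsilon/8$. Then $|\lambda(\alpha)-\lambda(\Pi z)|_1\le\varepsilon/4$. The criteria differ only through the maps $A_p$, so Lemma 2(i) gives

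$$g_{\lambda(\alpha)}(x,z)\le2\varepsilon=2\eta s. \tag{8}$$

We claim that $\alpha$ is terminal.

First, test (8) at the point $(w_\alpha,z)$. By Lemma 2(ii),

$$\frac\mu2\big(\|w_\alpha\|^2-\langle w_\alpha,x\rangle\big)-12s\le2\eta s .$$

Hence $\langle w_\alpha,x\rangle\ge1-2\mu-28s/\mu\ge\frac{15}{16}$. In particular, $\alpha$ is near $x$ and $\varphi_\alpha(x,\cdot)\ge0$.

Next, suppose that $\alpha$ belongs to a group $\mathcal G$. Put $d:=|z-\Theta(\alpha)|_\infty$ and $z':=\frac12(z+\Theta(\alpha))$. Test (8) at $(x,z')$. Since $z-z'=z'-\Theta(\alpha)$ and $\Psi$ is convex,

$$2\eta s\ge\langle\nabla_z\Psi(x,z'),z-z'\rangle\ge\Psi(x,z')-\Psi(x,\Theta(\alpha)). \tag{9}$$

For every $\alpha'$ near $x$, (7) and Lemma 3(i) give $|\Theta(\alpha')-\Theta(\alpha)|_\infty\le L_0\eta$. Therefore

$$\varphi_{\alpha'}(x,z')-\varphi_{\alpha'}(x,\Theta(\alpha))\ge\omega:=\frac1{16}\Big(\frac d2-2L_0\eta\Big).$$

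Assume that $\omega\ge0$. Then no function $\psi_{\mathcal G'}(x,\cdot)$ is smaller at $z'$ than at $\Theta(\alpha)$. For $\mathcal G'=\mathcal G$, the difference is at least $\omega$, because $\varphi_\alpha(x,\cdot)\ge0$. Smoothing costs at most $2\eta$ for each of at most three groups. Thus (9) yields $2\eta\ge\omega-6\eta$.

In all cases, then, $\omega\le8\eta$, that is, $d\le(4L_0+256)\eta$. It follows that

$$|\alpha-\Theta(\alpha)|_\infty\le\frac\varepsilon8+|\Pi z-\Pi\Theta(\alpha)|_\infty\le\frac\varepsilon8+2d<c_0 .$$

This contradicts Lemma 3(ii). So $\alpha$ is terminal, and its leading vertex lies in the last block.

*Step 4: the last block cannot be identified from a small sample.* Choose the arrangement uniformly at random. Let $U$ be the number of its groups $(b,b')$ that occur in none of the $n$ samples. Then $U$ is binomial with parameters $B-1$ and $(1-a)^n$.

The observed pairs $(b,b')$ link the blocks into $U+1$ chains, one of which begins with block 1. All arrangements that contain the observed pairs give the sample the same likelihood. Hence, given the sample, the other $U$ chains are in uniformly random order. If $U\ge2$, any guess of the last block is correct with conditional probability at most $\frac12$.

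By Step 3, an estimator that succeeds with probability at least $\frac34$ therefore requires $\mathbb P(U\le1)\ge\frac12$. Chebyshev's inequality then gives $(B-1)(1-a)^n\le4$. Since $a\le\frac12$, we conclude that

$$n\ge\frac1{2a}\log\frac{B-1}4\ge\frac{c\,H(P,\delta)}{a}.$$

Here $\delta\asymp\varepsilon$, while $a\asymp\varepsilon^2$ in the first case and $a\asymp\varepsilon$ in the second. The theorem follows from (1) and Remark 1. $\square$

**Remark 2** The half-spaces can be replaced by pointed cones. After rescaling, let $\lambda(u)$ be the weight that defines $\mathcal D(u)$. Let $\mathcal D'(u)$ be the dual cone of $\{\nu\in\Delta:|\nu-\lambda(u)|_1\le\varepsilon\}$. Then $\mathcal D'$ is pointed and admissible. Since $|\langle\langle\Phi_p(v),v-u\rangle\rangle|\le1$, every $\varepsilon$-solution for $\mathcal D'$ is a $2\varepsilon$-solution for $\mathcal D$.

## 6 A lower bound for bounded operators

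The first bound of Theorem 2 uses rare and large values of the operator. We now show that, when all ordering structures must be served, nearly the same bound holds without them. The idea is to attach an almost fair coin to each weight. The effect of each coin is nearly skew-symmetric, so that a small amount of strong monotonicity absorbs it.

*Proof of Theorem 3* Put $\beta:=4\varepsilon$, $\mu:=4\beta$, and $\delta:=6\mu\sqrt{\log(1/\beta)}$. Lemma 1 with $\ell=2$ gives a set $W$ of $M$ weights at mutual distances at least $\delta$, with $\log M\ge cH(P,\delta)$.

*Step 1: auxiliary vectors.* Consider the complex functions of $(t,\theta)\in[0,\infty)\times\mathbb R^P$ that are square integrable for the product of Lebesgue measure and the standard Gaussian measure. As before, we use the real inner product. For $\lambda\in W$, define

$$w_\lambda:=\sqrt{2\mu}\,e^{-\mu t-\mathrm it\langle\lambda,\theta\rangle},\qquad v_\lambda:=e^2\,\mathbf 1_{\{t\ge1/\mu\}}\,w_\lambda,\qquad b_{p,\lambda}:=\mathrm i(\theta_p-\langle\lambda,\theta\rangle)\,w_\lambda .$$

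Then

$$\|w_\lambda\|=\langle v_\lambda,w_\lambda\rangle=1,\qquad\|v_\lambda\|=e,\qquad\|b_{p,\lambda}\|\le\sqrt2,\qquad\sum_p\lambda_pb_{p,\lambda}=0 .$$

For $\lambda\ne\nu$, the Gaussian integral of $e^{\mathrm it\langle\lambda-\nu,\theta\rangle}$ equals $e^{-t^2\|\lambda-\nu\|^2/2}$. Hence

$$\langle w_\lambda,w_\nu\rangle\le\frac{\sqrt{2\pi}\,\mu}{\delta}\le\frac12,\qquad0\le\langle v_\lambda,w_\nu\rangle\le e^{-\delta^2/(2\mu^2)}\le\beta. \tag{10}$$

Moreover, $b_{p,\lambda}=(\partial_t+\mu+\mathrm i\theta_p)w_\lambda$, and $w_\lambda-w_\nu$ vanishes at $t=0$. Integration by parts and (10) give

$$\langle b_{p,\lambda}-b_{p,\nu},w_\lambda-w_\nu\rangle=\mu\|w_\lambda-w_\nu\|^2\ge\mu. \tag{11}$$

Adjoin orthonormal vectors $e_\lambda$, $\lambda\in W$, orthogonal to this function space. Let $E$ be the real span of all the vectors introduced, and let $X$ be its ball of radius 2. There is no recourse.

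*Step 2: the operators.* Let $Z:=\{-1,1\}^W$. At the points $x_{\lambda,j}:=w_\lambda+je_\lambda\in X$, $j=\pm1$, prescribe

$$\Phi_p(\zeta,x_{\lambda,j}):=b_{p,\lambda}-\beta v_\lambda+\zeta_\lambda(e_\lambda-jv_\lambda)+\frac\beta2je_\lambda .$$

These values have norm at most 6. We check that they are strictly monotone for each $p$ and $\zeta$.

For the two points with the same $\lambda$, the monotonicity product equals $2\beta$. For $\lambda\ne\nu$, put $q:=\langle v_\lambda,w_\nu\rangle\in[0,\beta]$. Then

$$\langle\Phi_p(\zeta,x_{\lambda,j})-b_{p,\lambda},\,x_{\lambda,j}-x_{\nu,j'}\rangle=-\beta(1-q)+\zeta_\lambda jq+\frac\beta2\ge-\frac{3\beta}2 .$$

Adding the symmetric inequality and (11), we find that the monotonicity product is at least $\mu-3\beta>0$. By (F2), each $\Phi_p(\zeta,\cdot)$ extends to a Lipschitz monotone map on $E$ that is bounded by 6. Thus Remark 1 applies.

*Step 3: reduction to testing.* For $\sigma\in\{-1,1\}^W$, let the coordinates $\zeta_\lambda$ be independent with means $\beta\sigma_\lambda$. At the point with $j=-\sigma_\lambda$, we have

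$$\mathbb E_Q\,\Phi_\lambda(\zeta,x_{\lambda,j})=\frac\beta2\sigma_\lambda e_\lambda .$$

Therefore, for every $x\in X$,

$$g_\lambda(x)\ge\frac\beta2\big(\sigma_\lambda\langle e_\lambda,x\rangle+1\big).$$

So an $\varepsilon$-solution for the constant ordering $\{r:\langle\lambda,r\rangle\ge0\}$ satisfies $\sigma_\lambda\langle e_\lambda,x\rangle\le-\frac12$, and it reveals $\sigma_\lambda$. A successful estimator thus recovers all of $\sigma$.

Choose $\sigma$ uniformly at random. The $M$ resulting testing problems are independent, and each has divergence

$$n\beta\log\frac{1+\beta}{1-\beta}\le4n\beta^2 .$$

By (F3), all signs are recovered with probability at most $(1-e^{-4n\beta^2}/4)^M$. For this to be at least $\frac34$, we need $n\ge\log(M/2)/(4\beta^2)$. Since $\delta\le C\varepsilon\sqrt{\log(1/\varepsilon)}$, the theorem follows from (1) and Remark 1. $\square$

## 7 Conclusions

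In this paper, we have determined the statistical price of a variable ordering structure for monotone problems on a fixed compact convex set, under Assumptions A and B and with at least five criteria. The cost $\varepsilon^{-2}$ of a constant ordering is multiplied by the factor $H(P,\varepsilon)$. The lower bound does not depend on the method, so it applies to sample average approximation and to any decomposition scheme built on samples.

Some questions remain open. For one solution with $P\in\{2,3,4\}$, our upper bound exceeds the classical lower bound $\varepsilon^{-2}$ by a factor $\log(1/\varepsilon)$. For bounded operators, Theorem 3 leaves a factor of at most $\log(1/\varepsilon)$ when $P>1/\varepsilon$. For one solution of a bounded problem, Theorems 1 and 2 differ by a factor $1/\varepsilon$. Finally, Theorem 1 counts samples and not arithmetic operations, and it covers neither moving constraint sets nor unknown probabilities at the earlier stages.
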